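# Deep Manifold Neural Networks Escape the Stability–Discriminability Trade-off for Absolute Perturbations

Claude

*Autonomous unpublished manuscript*

**Abstract.** A linear filter on a Riemannian manifold that separates two nearby frequencies must be sensitive to absolute perturbations of the Laplace–Beltrami operator. Known bounds for manifold neural networks (MNNs) inherit this trade-off. We prove that the networks themselves escape it, if they may be deep and wide and use a shifted ReLU. On a closed manifold, take as target any filter whose response has a limit at high frequency, or any MNN built from such filters and an asymptotically linear Lipschitz activation. The target can be approximated uniformly on the unit ball of $L^2$ by an MNN with an arbitrarily small stability constant. What must be spent is bandwidth. With filters that are constant above frequency $\Lambda$, the stability constant at fixed target and accuracy is $O(\Lambda^{-1/2}\log^2\Lambda)$. The same networks suppress unbounded symmetric perturbations of every order $\theta<1$ at the rate $\Lambda^{-(1-\theta)/2}$, up to logarithms. On an explicit torus in each dimension $d\ge2$, with perturbations of all sizes allowed, these exponents are optimal and order one cannot be suppressed. We also prove a version for filtering bandlimited signals on graphs that discretize the manifold.

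## I. Introduction

Convolutional architectures are expected to respond differently to different signals, and to respond in nearly the same way when the domain changes slightly [1]. On a curved domain, convolutions are functions of the Laplace–Beltrami operator $\mathcal L$ [2], and the two requirements conflict. A filter that separates close eigenvalues has a steep frequency response, so a small change in $\mathcal L$ can change its output completely.

Wang, Ruiz and Ribeiro [3] studied this conflict for manifold neural networks (MNNs) under absolute perturbations $\mathcal L+\mathbf A$. They bound the sensitivity of frequency difference threshold (FDT) filters, which are constant on clusters of eigenvalues. They then pass the bound through the layers and conclude that MNNs trade stability against discriminability. Such an argument uses only the Lipschitz continuity of the activation, so it cannot detect any benefit of nonlinearity. It leaves open whether the trade-off belongs to the networks or only to the bound.

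In this paper we show that, once the size of the network is free, it belongs only to the bound. Fix an accuracy and a target filter or MNN, with responses that converge at high frequency and an asymptotically linear Lipschitz activation. We construct a shifted ReLU network $\Psi$, with filters that are constant above a large frequency $\Lambda$, which reproduces the target on the unit ball of $L^2$ and satisfies
$$
\|\Psi(\mathcal L+\mathbf A,f)-\Psi(\mathcal L,f)\|\le C\,\frac{\log^2\Lambda}{\sqrt\Lambda}\,\|\mathbf A\|
$$
for all signals $f$ and all bounded symmetric $\mathbf A$ (Theorem 2). The constant $C$ does not depend on $\Lambda$. The network also suppresses unbounded perturbations of order below one. In the worst case over manifolds, neither the power of $\Lambda$ nor the threshold at order one can be improved (Theorem 3). For bandlimited signals, the filter construction carries over to graphs sampled from the manifold (Theorem 4).

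Related work includes the stability bounds for graph neural networks (GNNs) in [4], their extension to manifold deformations in [5], and the bounds for geometric graphs in [6], [7]. All of these derive the bound for the network from bounds for its linear layers. It is argued in [4], [5], for relative perturbations and deformations, that nonlinearities ease the trade-off, and a similar effect is conjectured for transferability in [8]. The closest theorem that we know of is in [9], where a single-layer GNN with $\tanh$ activation is shown to separate more pairs of signals than its own filter bank. That result does not reproduce a prescribed selective filter or lower its stability constant. The mechanism proposed in [4] moves information toward low frequencies. Ours moves it toward high frequencies, where $\mathcal L$ dominates $\mathbf A$.

Several ingredients come from elsewhere. Exchanging bandwidth for noise immunity is Armstrong's principle of frequency modulation [10]. Our basic layer is a robust diffusion step of the kind studied in [11]. We factor it through linear filters with the trigonometric device used for fast bilateral filtering in [12]. Gradient steps of convex energies serve as nonexpansive layers in [13], and products are built from squares in [14]. The lower bound uses the classical fact that a Riemannian submersion need not intertwine Laplacians [15].

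Section II fixes notation. Section III presents the construction and the main theorems, Section IV treats graphs, and Section V concludes. The longer proofs are in the Appendix.

## II. Preliminary definitions

### A. Manifolds and manifold signals

Let $\mathcal M$ be a smooth, compact, connected $d$-dimensional Riemannian manifold without boundary, with volume measure $\mu$ normalized to total mass one. A manifold signal is a real function in $L^2(\mu)$, whose norm we denote by $\|\cdot\|$. The operator $\mathcal L=-\operatorname{div}\nabla$ has eigenvalues $0=\lambda_0<\lambda_1\le\lambda_2\le\cdots$ and orthonormal eigenfunctions $\phi_i$. Sobolev norms are $\|u\|_{H^\theta}=\|(I+\mathcal L)^{\theta/2}u\|$.

The heat operator $e^{-\tau\mathcal L}$ has a positive symmetric kernel $p_\tau$ with $\int p_\tau(x,y)\,d\mu(y)=1$. We use two standard estimates [16], [17, Thm. 4.7.2]. For each $t>0$ there is a $C$ such that, for $0<\tau\le t$,
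$$
p_\tau(x,y)\le C\tau^{-d/2}e^{-\operatorname{dist}(x,y)^2/(C\tau)},\qquad
\|\nabla e^{-\tau\mathcal L}w\|_\infty\le C\tau^{-1/2}\|w\|_\infty . \tag{1}
$$
No information about eigenvalue gaps is needed.

### B. Manifold convolutions and manifold neural networks

A filter with bounded Borel response $h:\mathbb R\to\mathbb R$ is the operator $h(\mathcal L)f=\sum_i h(\lambda_i)\langle f,\phi_i\rangle\phi_i$. Following [3], an MNN with Lipschitz activation $\sigma$ starts from one input feature $f$ and computes
$$
f_l^p=\sigma\Big(\sum_{q=1}^{F_{l-1}}h_l^{pq}(\mathcal L)f_{l-1}^q\Big),\qquad 1\le p\le F_l . \tag{2}
$$
We let the last layer have one feature and no activation, so that a filter is a one-layer MNN. We write the output as $\Phi(\mathcal L,f)$. Evaluating the same responses at another self-adjoint operator $\mathcal L'$ gives $\Phi(\mathcal L',f)$.

**Definition 1 (Bandwidth).** An MNN has bandwidth $\Lambda$ if each of its responses is constant on $[\Lambda,\infty)$.

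FDT filters with finitely many eigenvalue groups have finite bandwidth. The networks that we construct use the shifted ReLU
$$
\sigma_*(a)=\max(a,-1),
$$
and we call them $\sigma_*$-networks. This activation is 1-Lipschitz and vanishes at zero, as required in [3]. Since $\sigma_*(a)=\operatorname{ReLU}(a+1)-1$, every $\sigma_*$-network is also a ReLU network with biases.

## III. Stability of Manifold Neural Networks

We allow perturbations to be unbounded and grade them by their order.

**Definition 2 (Absolute perturbations).** Let $0\le\theta\le1$. An absolute perturbation of order $\theta$ is a real symmetric operator $\mathbf A:H^1\to L^2$ with
$$
\|\mathbf A\|_\theta:=\sup_{u\ne0}\frac{\|\mathbf Au\|}{\|u\|_{H^\theta}}<\infty .
$$
The stability constant of an MNN $\Phi$ is
$$
\operatorname{Stab}_\theta(\Phi)=\sup_{\|f\|\le1,\ \mathbf A\ne0}\frac{\|\Phi(\mathcal L+\mathbf A,f)-\Phi(\mathcal L,f)\|}{\|\mathbf A\|_\theta}.
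$$

By the Kato–Rellich theorem, $\mathcal L+\mathbf A$ is self-adjoint on $H^2$. The model of [3] is $\theta=0$, where $\|\mathbf A\|_0$ is the operator norm $\|\mathbf A\|$. For linear filters the trade-off is unavoidable.

**Proposition 1.** If $\lambda_i\neq\lambda_j$, a filter with response $h$ has stability constant at least $|h(\lambda_i)-h(\lambda_j)|/|\lambda_i-\lambda_j|$.

*Proof.* Take $f=\phi_i$ and $\mathbf A=(\lambda_j-\lambda_i)I$. ∎

### A. Phase modulated (PM) diffusion

For integers $k$, define the modulators
$$
m_0(a)=a,\qquad m_k(a)=\frac{e^{\mathrm ika}-1}{\mathrm ik}\quad(k\ne0).
$$
They have unit slope but small amplitude, since $|m_k(a)|\le\min(|a|,2/|k|)$. For smooth real $u$ the chain rule gives
$$
\operatorname{Re}\big[e^{-\mathrm iku}\,\mathcal L\,m_k(u)\big]=\mathcal Lu . \tag{3}
$$
Replacing $\mathcal L$ by $\mathcal L+\mathbf A$ changes the left side by at most $2\|\mathbf A\|/|k|$ in norm. Modulating, filtering and demodulating therefore preserves $\mathcal L$ and attenuates $\mathbf A$.

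To obtain a filter we must iterate this operation on signals that need not be smooth, without amplifying earlier errors. Averaging over carriers with Fejér weights achieves this.

**Definition 3 (PM step).** Let $s>0$, let $N\ge3$ be an integer, and put $\gamma_k=(N-|k|)/N^2$ for $|k|<N$. With $K=e^{-s\mathcal L}$, the PM step is
$$
Su=u+\sum_{|k|<N}\gamma_k\operatorname{Re}\big[e^{-\mathrm iku}(K-I)\,m_k(u)\big]. \tag{4}
$$

Because the Fejér kernel is nonnegative, $S$ is a gradient step for a convex energy and is nonexpansive on $L^2$ (Lemma 1). Over $n=t/s$ steps, the errors caused by $\mathbf A$ merely add, to a total of order $\|\mathbf A\|\log N/N$. Meanwhile $S^n$ stays close to $e^{-t\mathcal L}$ on bounded signals for $N$ almost as large as $\sqrt n$ (Lemma 2).

### B. Heat filter stability

Implementing (4) in the architecture (2) gives the following result.

**Theorem 1 (Stable heat filter).** Let $t\ge1$, $R\ge1$ and $\delta>0$. There are $C$ and $\Lambda_0$, depending only on $\mathcal M,t,R,\delta$, such that for every $\Lambda\ge\Lambda_0$ some $\sigma_*$-network $\Psi$ of bandwidth $\Lambda$ satisfies
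$$
\|\Psi(\mathcal L,f)-e^{-t\mathcal L}f\|\le\delta\qquad\text{whenever }\|f\|\le R .
$$
Moreover, for all signals $f,g$, all $\theta\in[0,1]$ and all $\mathbf A$ of order $\theta$,
$$
\|\Psi(\mathcal L+\mathbf A,f)-\Psi(\mathcal L,f)\|\le C\Big(\frac{\log^2\Lambda}{\sqrt\Lambda}\Big)^{1-\theta}\|\mathbf A\|_\theta, \tag{5}
$$
$$
\|\Psi(\mathcal L,f)-\Psi(\mathcal L,g)\|\le C\|f-g\|, \tag{6}
$$
and, if $\mathbf A$ is bounded,
$$
\|\Psi(\mathcal L+\mathbf A,f)\|\le Ce^{C\|\mathbf A\|}\|f\| . \tag{7}
$$
The network has at most $C\Lambda$ layers and at most $\Lambda^C$ features per layer.

There is no smallness condition on $\mathbf A$ in (5). By (6), the sensitivity to the input stays bounded while the sensitivity to perturbations of order $\theta<1$ tends to zero.

### C. Neural network stability

Heat filters are enough to approximate any target that meets two assumptions.

**Assumption 1.** For each response $h$ of the target, $h(\lambda_i)$ converges as $i\to\infty$.

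**Assumption 2.** The activation $\sigma$ of the target is 1-Lipschitz, $\sigma(0)=0$, and $\sigma(a)/a$ has limits as $a\to+\infty$ and as $a\to-\infty$.

Assumption 1 places no limit on how steep a response is. It covers all filters of finite bandwidth, including projections onto single eigenspaces. Assumption 2 covers the ReLU, the modulus and $\tanh$.

**Theorem 2 (Stability without loss of discriminability).** Let $\Phi$ be an MNN satisfying Assumptions 1 and 2, and let $\delta>0$. There are $C$ and $\Lambda_0$, depending only on $\mathcal M,\Phi,\delta$, such that for every $\Lambda\ge\Lambda_0$ some $\sigma_*$-network $\Psi$ of bandwidth $\Lambda$ satisfies
$$
\sup_{\|f\|\le1}\|\Psi(\mathcal L,f)-\Phi(\mathcal L,f)\|\le\delta ,
$$
together with (5)–(7) and the size bounds of Theorem 1. In particular, $\operatorname{Stab}_\theta(\Psi)\to0$ as $\Lambda\to\infty$ for every $\theta<1$.

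As an example, let the target be the projection onto the eigenspace of $\lambda_i$, and let $\lambda_j$ be the nearest other eigenvalue. By Proposition 1, any filter within $1/4$ of this target has stability constant at least $1/(2|\lambda_i-\lambda_j|)$. A network can be more accurate and have a stability constant as small as we like. It keeps returning the original projection, up to a small error, even if $\mathbf A$ exchanges the eigenvalues of $\phi_i$ and $\phi_j$.

The bounds of [3] are proportional to $\|\mathbf A\|\,\|f\|$. We obtain that form too, with an arbitrarily small factor.

**Corollary 1.** Let $\Phi$ be an MNN with arbitrary bounded responses that satisfies Assumption 2. Let $\mathcal K$ be a compact subset of the unit ball of $L^2$, and let $\delta,R>0$. There is a $\sigma_*$-network $\Psi$ with $\|\Psi(\mathcal L,f)-\Phi(\mathcal L,f)\|\le\delta$ on $\mathcal K$ and
$$
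\|\Psi(\mathcal L+\mathbf A,f)-\Psi(\mathcal L,f)\|\le\delta\,\|\mathbf A\|\,\|f\|
$$
for all signals $f$ and all symmetric $\mathbf A$ with $\|\mathbf A\|\le R$.

Apart from the linear last layer, our networks are of the type studied in [3]. Their responses are Lipschitz, and large gains can be split among duplicate features to make them non-amplifying. A filter of finite bandwidth is also an FDT filter for every sufficiently small threshold. There is no conflict with the estimate in [3], which is an upper bound.

The shift in $\sigma_*$ cannot be dropped. Let $f$ be smooth, positive and nonconstant, and let $\mathbf A$ be multiplication by $-\mathcal Lf/f$. Then $(\mathcal L+\mathbf A)f=0$, so every feature of a ReLU network without biases on $\mathcal L+\mathbf A$ is a multiple of $f$. Since $e^{-\mathcal L}f$ is not a multiple of $f$, such networks cannot be both arbitrarily accurate and arbitrarily stable.

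### D. The trade-off between stability and bandwidth

Depth and width cannot replace bandwidth.

**Theorem 3 (Lower bound).** Let $d\ge2$. Give the torus $(\mathbb R/2\pi\mathbb Z)^d$, with coordinates $(x,y,z_1,\dots,z_{d-2})$, the metric
$$
dx^2+\big(1+\tfrac12\cos x\cos y\big)^2dy^2+|dz|^2,
$$
and let $f=\cos x$. There are $t_0,\delta_0,c>0$ with the following property. Let $\Psi$ be an MNN of any size, with any Lipschitz activations and with or without biases, such that $\|\Psi(\mathcal L,f)-e^{-t_0\mathcal L}f\|\le\delta_0$. Then $\operatorname{Stab}_1(\Psi)\ge c$. If $\Psi$ has bandwidth $\Lambda\ge1$, then also
$$
\operatorname{Stab}_\theta(\Psi)\ge c\,\Lambda^{-(1-\theta)/2}\qquad(0\le\theta\le1).
$$

For this manifold and target, at any fixed accuracy $\delta\le\delta_0$, the best stability constant at bandwidth $\Lambda$ is therefore $\Lambda^{-(1-\theta)/2+o(1)}$. The lower bound uses large perturbations. For $\theta=0$, the two theorems say that a network of bandwidth $\Lambda$ can correct all perturbations of norm $o(\sqrt\Lambda/\log^2\Lambda)$, but on this torus not all perturbations of norm $O(\sqrt\Lambda)$.

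## IV. Graph neural networks

The chain rule behind (3) fails on a graph, but it holds approximately when edges are short. Consider graphs indexed by a length $\rho\to0$, with nodes in $\mathcal M$, nonnegative symmetric weights and Laplacians $\mathbf L_\rho$. Graph signals carry the root-mean-square norm, and smooth functions are identified with their samples. A GNN is (2) with polynomial responses evaluated at $\mathbf L_\rho$.

**Assumption 3.** Edges join only points at distance at most $\rho$. Weighted degrees are at most $C_0\rho^{-2}$. For each $i$, $\|\mathbf L_\rho\phi_i-\lambda_i\phi_i\|\to0$ as $\rho\to0$.

Regular grids on flat tori satisfy this assumption. It is also the usual consistency property of suitably scaled geometric graphs on sufficiently many uniform samples [18].

**Theorem 4 (GNN stability).** Under Assumption 3, fix a response $h$, an integer $m\ge0$ and $\delta>0$. There is a $C$ such that, for all small $\rho$, some GNN $\Psi$ with activation $\sigma_*$ and one-hop filters has the following properties.

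1. $\|\Psi(\mathbf L_\rho,f)-h(\mathcal L)f\|\le\delta$ for all $f$ in the $L^2(\mu)$ unit ball of $\operatorname{span}(\phi_0,\dots,\phi_m)$.
2. $\|\Psi(\mathbf L_\rho+\mathbf A,\mathbf x)-\Psi(\mathbf L_\rho,\mathbf x)\|\le C\rho\log(1/\rho)\,\|\mathbf A\|$ for all graph signals $\mathbf x$ and all real matrices $\mathbf A$.

Refining the graph thus lets a GNN compute a fixed filter with vanishing sensitivity. Linear graph filters remain subject to the argument of Proposition 1.

## V. Conclusions

Under absolute perturbations, stability limits the discriminability of linear filters but not that of sufficiently large shifted ReLU networks. Phase modulation lets such networks reproduce a target while suppressing every symmetric perturbation of order below one. In the worst case over manifolds, the required bandwidth is determined up to logarithms.

The results have limits. They do not cover changes of the metric, which have order two. The constant in Theorem 2 may be very large for steep targets. We give explicit networks and make no claim that training finds them. Whether the logarithms are necessary, and whether particular manifolds allow faster rates, remain open.

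## Appendix

Complex features are pairs of real features, and operators act on them by linearity.

### A. Properties of the PM step

The weights $\gamma_k$ sum to one. Define
$$
\varphi(a)=\sum_k\gamma_k\cos ka=\Big|\frac1N\sum_{j=0}^{N-1}e^{\mathrm ija}\Big|^2\in[0,1],
$$
$$
\psi(a)=\int_0^a\varphi=\sum_k\gamma_k\operatorname{Re}m_k(a),\qquad
W(a)=\int_0^a\psi=\frac12\sum_k\gamma_k|m_k(a)|^2 .
$$
The function $\psi$ is odd, nondecreasing and 1-Lipschitz, and $W$ is even and convex. The remainder $r(a)=a-\psi(a)$ lies between $0$ and $a$.

Let $d\nu=p_s(x,y)\,d\mu(x)\,d\mu(y)$, a symmetric probability measure. For a signal $u$ and an antisymmetric function $\xi(x,y)$, put
$$
Du(x,y)=u(y)-u(x),\qquad \operatorname{av}\xi(x)=\int p_s(x,y)\xi(x,y)\,d\mu(y),\qquad \mathcal E(u)=\frac12\int W(Du)\,d\nu .
$$
Then $Ku=u+\operatorname{av}Du$. Symmetry of $\nu$ and $0\le K\le I$ give
$$
\langle\operatorname{av}\xi,z\rangle=-\frac12\int\xi\,Dz\,d\nu,\qquad
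\frac12\int|Dz|^2d\nu=\langle(I-K)z,z\rangle\le\|z\|^2 . \tag{8}
$$

**Lemma 1.** For all signals $u,w$ and real $a$:

- (a) $Su=u+\operatorname{av}\psi(Du)$ and $\|Su\|_\infty\le\|u\|_\infty$.
- (b) $\|Su-Sw\|\le\|u-w\|$, $\ \|Su\|^2\le\|u\|^2-\mathcal E(u)$, and $\mathcal E(Su)\le\mathcal E(u)$.
- (c) $\sum_k\gamma_k\langle(I-K)m_k(u),m_k(u)\rangle=2\mathcal E(u)$.
- (d) $|r(a)|\le N^2|a|^3/6$ and $|r(a)|\le4NW(a)$. If $|a|\le1/N$, then $\varphi(a)\ge1/2$.

*Proof.* The identity $e^{-\mathrm ika}(m_k(b)-m_k(a))=m_k(b-a)$ gives the formula in (a). Together with (8), it also gives (c). If $u\le B$, then $\psi(Du(x,y))\le\psi(B-u(x))\le B-u(x)$, so $Su\le B$. The lower bound is symmetric.

For (b), write $\psi(Du)-\psi(Dw)=\bar\varphi\,D(u-w)$, where $\bar\varphi$ is symmetric with values in $[0,1]$. Then $Su-Sw=(I-H)(u-w)$, where $H$ is the symmetric operator with quadratic form $\frac12\int\bar\varphi|Dz|^2d\nu$. By (8), $0\le H\le I$, so $S$ is nonexpansive. Taking $w=0$ and using $W(a)\le a\psi(a)$, we get
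$$
\|Su\|^2\le\langle(I-H)u,u\rangle=\|u\|^2-\tfrac12\int\psi(Du)Du\,d\nu\le\|u\|^2-\mathcal E(u).
$$
With $z=Su-u$, the bound $W''\le1$ and (8) give $\mathcal E(Su)\le\mathcal E(u)-\|z\|^2+\frac12\|z\|^2$.

For (d), the inequality $1-\varphi(a)\le N^2a^2/2$ gives the first and last claims. If $|a|\le1/N$, then $W(a)\ge a^2/4$ and $|r(a)|\le Na^2/6$. If $|a|\ge1/N$, convexity gives $W(a)\ge N|a|\,W(1/N)\ge|a|/(4N)$, while $|r(a)|\le|a|$. ∎

### B. Accuracy of the iteration

In Appendices B–D we fix $t\ge1$ and $B\ge1$. We take $n$ large, $s=t/n\le1$ and $3\le N\le n$. Let $\mathcal B=\{u:\|u\|_\infty\le B\}$. Constants in Lemmas 2–4 depend at most on $\mathcal M,t,B$.

**Lemma 2.** For every $u_0\in\mathcal B$,
$$
\|S^nu_0-e^{-t\mathcal L}u_0\|^2\le CN\sqrt{\frac{\log n}{n}} .
$$

*Proof.* Put $u_j=S^ju_0$ and $w=u_n-K^nu_0$, so $\|w\|_\infty\le2B$. We have $u_{j+1}-Ku_j=-\operatorname{av}r(Du_j)$. Telescoping and (8) give
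$$
\|w\|^2=\frac12\sum_{j=0}^{n-1}\int r(Du_j)\,D(K^{n-1-j}w)\,d\nu .
$$
By (1), for a large constant $C_1$ the pairs with $\operatorname{dist}(x,y)>C_1\sqrt{s\log n}$ have $\nu$-measure at most $n^{-2}$. They contribute at most $C/n$ to the sum. On the remaining pairs,
$$
|D(K^{n-1-j}w)|\le C\sqrt{\frac{\log n}{n-j}} .
$$
This follows from the gradient bound in (1) if $j<n-1$, and from $\|w\|_\infty\le2B$ if $j=n-1$. Lemma 1(d) now yields
$$
\|w\|^2\le CN\sqrt{\log n}\sum_{j=0}^{n-1}\frac{\mathcal E(u_j)}{\sqrt{n-j}}+\frac Cn .
$$
By Lemma 1(b), the numbers $\mathcal E(u_j)$ are nonincreasing and sum to at most $B^2$. The numbers $(n-j)^{-1/2}$ are increasing and sum to at most $2\sqrt n$. Chebyshev's sum inequality bounds the last sum by $2B^2/\sqrt n$. ∎

### C. Implementing the step

Fix a smooth $\chi:\mathbb R\to[0,1]$ that equals $0$ on $(-\infty,-1]$ and $1$ on $[0,\infty)$. For $\ell\ge1$ put $\kappa_\ell(a)=e^{-a}\chi(a)\chi(\ell-a)$, and let
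$$
G=\kappa_\ell(s\mathcal L),\qquad G'=\kappa_\ell\big(s(\mathcal L+\mathbf A)\big).
$$
This filter has bandwidth $(\ell+1)/s$. The next estimate uses a standard Fourier argument; see [19].

**Lemma 3.** There is an absolute constant $C$ such that, for all $s\in(0,1]$, $\ell\ge1$ and $v\in L^2$,
$$
\|(G'-G)v\|\le Cs\|\mathbf A\|_\theta\,\|v\|^{1-\theta}\Big(\|v\|^2+\tfrac1s\langle(I-K)v,v\rangle\Big)^{\theta/2}.
$$
In particular, $\|G'-G\|\le C\|\mathbf A\|_\theta$.

*Proof.* Let $X=s\mathcal L$, $X'=X+s\mathbf A$, $g(a)=(a+\mathrm i)\kappa_\ell(a)$ and $z=(X+\mathrm i)^{-1}v\in H^2$. Then
$$
(G'-G)v=\big(g(X')-g(X)\big)z-sG'\mathbf Az .
$$
The group $e^{\mathrm i\tau X}$ preserves the $H^\theta$ norm, so Duhamel's formula gives
$$
\|(e^{\mathrm i\tau X'}-e^{\mathrm i\tau X})z\|\le|\tau|\,s\,\|\mathbf A\|_\theta\|z\|_{H^\theta}.
$$
Both $\sup|\kappa_\ell|$ and $\int|\tau\hat g(\tau)|\,d\tau\le C\|g\|_{H^2(\mathbb R)}$ are bounded uniformly in $\ell$. Fourier inversion therefore gives $\|(G'-G)v\|\le Cs\|\mathbf A\|_\theta\|z\|_{H^\theta}$. To finish, use $\|z\|_{H^\theta}\le\|v\|^{1-\theta}\|z\|_{H^1}^\theta$ and
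$$
\frac{1+\lambda}{1+s^2\lambda^2}\le1+\frac{2(1-e^{-s\lambda})}{s}\qquad(\lambda\ge0).\qquad∎
$$

Now set $\eta=n^{-3}$ and $\ell=(d+8)\log n$. For $\lambda\ge0$ we have $|\kappa_\ell(s\lambda)-e^{-s\lambda}|\le e^{-\ell/2}e^{-s\lambda/2}$. By (1), for large $n$,
$$
\|G-K\|_{L^2\to L^\infty}\le Ce^{-\ell/2}s^{-d/4}\le\eta . \tag{9}
$$

We turn to the pointwise operations. Call a real function *simple* if it is continuous and piecewise linear with finitely many kinks, vanishes at $0$, and has no kink at $0$. For $b>0$,
$$
\max(a,-b)=b\,\sigma_*(a/b),\qquad \min(a,b)=-b\,\sigma_*(-a/b).
$$
Composing these gives $\operatorname{clip}_b(a)=\min(\max(a,-b),b)$, and the identity is $\max(a,-1)+\min(a,1)-\operatorname{clip}_1(a)$. Every simple function is a linear combination of these. It is therefore computed by a $\sigma_*$-network of bounded depth with constant responses. Since $\sigma_*\circ\sigma_*=\sigma_*$, networks can be padded to equal depth. Hence $\sigma_*$-networks of bandwidth $\Lambda$ are closed under linear combination and composition.

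Let $g$ be smooth with $g(0)=0$. Approximate $g'$ by a step function with no jump at $0$, and integrate. This gives a simple $\tilde g$ such that $\tilde g-g$ is $\eta$-Lipschitz on a given bounded interval, using $O(1+\sup|g''|/\eta)$ kinks. In this way we obtain the following maps.

- A modulator $\tilde m_k$ with simple real and imaginary parts, such that $\tilde m_k-m_k$ is $\eta$-Lipschitz on $[-B,B]$.
- A demodulator $P_k:[-B,B]\times\mathbb C\to\mathbb R$ with $P_k(0,0)=0$. It is 2-Lipschitz in its second argument, and $P_k(a,v)-\operatorname{Re}(e^{-\mathrm ika}v)$ is $\eta$-Lipschitz on $\{|a|\le B,\ |v|\le5B\}$.

To build $P_k$, first clip $\operatorname{Re}v$ and $\operatorname{Im}v$ at level $5B$. Then write
$$
\operatorname{Re}(e^{-\mathrm ika}v)=\operatorname{Re}v+(\cos ka-1)\operatorname{Re}v+\sin ka\,\operatorname{Im}v,
$$
and express each product through $4\alpha\beta=(\alpha+\beta)^2-(\alpha-\beta)^2$. Finally replace the square, $\cos ka-1$ and $\sin ka$ by simple functions with derivative error $\eta/(CN)$.

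The network step is
$$
Tu=\operatorname{clip}_B\Big(u+\sum_k\gamma_kP_k\big(u,(G-I)\tilde m_k(u)\big)\Big).
$$
It has bounded depth and width polynomial in $n$. Let $T'$ be the same step with $G'$ in place of $G$. Both map $\mathcal B$ into itself.

**Lemma 4.** Let $\omega=\log N/N$. For $u,w\in\mathcal B$,
$$
\|Tu-Su\|\le Cn^{-2}\|u\|,\qquad\|Tu-Tw\|\le(1+Cn^{-2})\|u-w\|, \tag{10}
$$
$$
\|T'u-Tu\|\le Cs\,\|\mathbf A\|_\theta\,\omega^{1-\theta}\Big(1+\sqrt{\mathcal E(u)/s}\Big). \tag{11}
$$
If $\mathbf A$ is bounded, then also $\|T'u-Tu\|\le Cs\|\mathbf A\|\,\|u\|$.

*Proof.* Put $v_k(u)=(G-I)\tilde m_k(u)=(K-I)m_k(u)+z_k(u)$, where
$$
z_k(u)=(G-K)\tilde m_k(u)+(K-I)(\tilde m_k-m_k)(u).
$$
By (9) and the $L^\infty$ contractivity of $K$, we have $\|v_k(u)\|_\infty\le5B$ and $\|z_k(u)\|_\infty\le C\eta$. In the $L^2$ norm, $v_k$ is $C$-Lipschitz and $z_k$ is $C\eta$-Lipschitz. Hence $u\mapsto e^{-\mathrm iku}z_k(u)$ is $CN\eta$-Lipschitz.

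Including the error of $P_k$, we find $Tu=\operatorname{clip}_B(Su+Z(u))$, where $Z(0)=0$ and $Z$ has Lipschitz constant at most $CN\eta\le Cn^{-2}$. Clipping is nonexpansive and fixes $Su$. This proves (10).

Since $P_k$ is 2-Lipschitz in its second argument and $\|G'-G\|\le C\|\mathbf A\|_\theta$,
$$
\|T'u-Tu\|\le2\sum_k\gamma_k\|(G'-G)m_k(u)\|+C\eta\|\mathbf A\|_\theta\|u\| .
$$
By Lemma 3, Hölder's inequality and Lemma 1(c), the sum is at most
$$
Cs\|\mathbf A\|_\theta\Big(\sum_k\gamma_k\|m_k(u)\|\Big)^{1-\theta}\Big(\|u\|^2+\frac{2\mathcal E(u)}s\Big)^{\theta/2}.
$$
From $\gamma_k\le1/N$ and $|m_k(a)|\le\min(|a|,2/|k|)$ we get $\sum_k\gamma_k\|m_k(u)\|\le\min(\|u\|,C\omega)$. Since $\eta\le s\omega$ and $\omega\le1$, both remaining claims follow. ∎

### D. Proof of Theorem 1

Let $u_0=\operatorname{clip}_Bf$ and $\Psi(\mathcal L,f)=T^nu_0$, so that $\Psi(\mathcal L+\mathbf A,f)=(T')^nu_0$.

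*Parameters and accuracy.* For $\|f\|\le R$ we have $\|f-u_0\|_{L^1}\le R^2/B$. Since $p_t$ is bounded, we can fix $B$ so that $\|e^{-t\mathcal L}(f-u_0)\|\le\delta/3$. Next take $N=\lfloor c\sqrt{n/\log n}\rfloor$, with $c$ small enough that Lemma 2 gives $\|S^nu_0-e^{-t\mathcal L}u_0\|\le\delta/3$. By (10) and the nonexpansiveness of $S$, we have $\|T^nu_0-S^nu_0\|\le C/n\le\delta/3$ for large $n$.

Finally take $n=\lfloor c'\Lambda/\log\Lambda\rfloor$, with $c'$ small enough that $(\ell+1)/s\le\Lambda$. Then $\omega\le C\log^2\Lambda/\sqrt\Lambda$, and the size bounds hold.

*Bounds (6) and (7).* Iterating (10) gives (6). For bounded $\mathbf A$, Lemma 4 gives $\|T'u\|\le(1+Cn^{-2}+Cs\|\mathbf A\|)\|u\|$, and iterating this gives (7).

*Bound (5).* Put $\beta=\omega^{1-\theta}\|\mathbf A\|_\theta$. Both outputs lie in $\mathcal B$, so for $\beta>1$ their distance is at most $2B\beta$. Suppose that $\beta\le1$, and write
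$$
u'_j=(T')^ju_0,\qquad J_j=\mathcal E(u'_j)/s,\qquad e_j=\|T'u'_j-Tu'_j\| .
$$
By (11), $e_j\le Cs\beta(1+\sqrt{J_j})$. Lemma 1(b) and (10) give
$$
\begin{aligned}
\|u'_{j+1}\|^2&\le\|Su'_j\|^2+2B(e_j+Cn^{-2})\\
&\le\|u'_j\|^2-sJ_j+Cs\big(1+\sqrt{J_j}\big)\le\|u'_j\|^2-\tfrac12sJ_j+Cs .
\end{aligned}
$$
Summing over $j<n$ shows that $\sum_jsJ_j\le C$, and hence $\sum_je_j\le C\beta$. By (10),
$$
\|u'_{j+1}-T^{j+1}u_0\|\le e_j+(1+Cn^{-2})\|u'_j-T^ju_0\| .
$$
Therefore $\|u'_n-T^nu_0\|\le C\beta$, which is (5). ∎

### E. Proofs of Theorem 2 and Corollary 1

*Proof of Theorem 2.* Call a family of $\sigma_*$-networks, indexed by all large bandwidths $\Lambda$, *robust* if it satisfies (5)–(7) and the size bounds with a constant independent of $\Lambda$. A fixed simple function is robust, and linear combinations of robust families are robust.

Compositions are robust as well. To check (5), let $y=\Psi_1(\mathcal L,f)$ and $y'=\Psi_1(\mathcal L+\mathbf A,f)$. By (6),
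$$
\|\Psi_2(\mathcal L+\mathbf A,y')-\Psi_2(\mathcal L,y)\|\le\|\Psi_2(\mathcal L+\mathbf A,y')-\Psi_2(\mathcal L,y')\|+C\|y'-y\|,
$$
and (5) bounds both terms. The other properties are immediate.

Call a map $f\mapsto y(f)$ *attainable* if, for every $\delta>0$, some robust family approximates it within $\delta$ on the unit ball, at the unperturbed operator. Attainable maps are bounded on the unit ball and form a linear space containing the identity. By (2), it suffices to show that $h(\mathcal L)y$ and $\sigma(y)$ are attainable whenever $y$ is.

By Assumption 1, the function $e^{-\lambda_i}\mapsto h(\lambda_i)$ extends continuously to the compact set $\{e^{-\lambda_i}\}\cup\{0\}$. By the Weierstrass theorem, $h(\mathcal L)$ is an operator norm limit of finite sums $a_0I+\sum_{t=1}^{t_1}a_te^{-t\mathcal L}$. Each $e^{-t\mathcal L}y$ is attainable: compose an approximation of $y$ with the network of Theorem 1 for $R=1+\sup_{\|f\|\le1}\|y(f)\|$. Hence $h(\mathcal L)y$ is attainable.

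By Assumption 2, for every $\varepsilon>0$ there is a simple 1-Lipschitz $\tilde\sigma$ with $|\tilde\sigma(a)-\sigma(a)|\le\varepsilon(1+|a|)$. To obtain it, interpolate $\sigma$ on a fine grid through $0$ in a long interval, and continue with the limiting slopes. Then precompose with $a-\operatorname{clip}_b(a)$ for a small $b$, which removes the kink at $0$. Hence $\sigma(y)$ is attainable. ∎

*Proof of Corollary 1.* Truncations of a bounded filter converge to it strongly, hence uniformly on compact sets. Applying this layer by layer gives an MNN $\Phi_0$ that satisfies Assumption 1 and is within $\delta/4$ of $\Phi$ on $\mathcal K$. Let $\Psi_\Lambda$ approximate $\Phi_0$ within $\delta/4$, as in Theorem 2. Put $y=\Psi_\Lambda(\mathcal L,f)$ and $y'=\Psi_\Lambda(\mathcal L+\mathbf A,f)$. By (7), $\|y\|,\|y'\|\le C_R\|f\|$, with $C_R$ independent of $\Lambda$.

Let $U=\kappa_1(\tau\mathcal L)$ and $U'=\kappa_1(\tau(\mathcal L+\mathbf A))$, so $\|U\|\le1$. Choose $\tau$ small enough for two conditions. First, $U$ moves the points of the compact set $\Phi_0(\mathcal L,\mathcal K)$ by at most $\delta/4$. Second, Lemma 3 with $\theta=0$ gives $\|U'-U\|\le\delta\|\mathbf A\|/(2C_R)$.

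Put $\zeta(a)=a-\operatorname{clip}_{\delta/4}(a)$ and $\Psi(\mathcal L,f)=\zeta(Uy)$. This network is within $\delta$ of $\Phi$ on $\mathcal K$, and
$$
\|\zeta(U'y')-\zeta(Uy)\|\le\tfrac\delta2\|\mathbf A\|\,\|f\|+\|\zeta(Uy')-\zeta(Uy)\| .
$$
The last term vanishes if $\|f\|\le b:=\delta/(4C_R\|U\|_{L^2\to L^\infty})$. Otherwise (5) bounds it by $Cb^{-1}\Lambda^{-1/2}\log^2\Lambda\,\|\mathbf A\|\,\|f\|$. Since $b>0$ does not depend on $\Lambda$, taking $\Lambda$ large completes the proof. ∎

### F. Proof of Theorem 3

Put $J=1+\frac12\cos x\cos y$ and $b=\partial_xJ/J$, so $d\mu=(2\pi)^{-d}J\,dx\,dy\,dz$. Let $V$ be the closed subspace of signals that depend only on $x$. The orthogonal projection onto $V$ is $Eu=(2\pi)^{1-d}\int uJ\,dy\,dz$, and $Eb=0$. For smooth $u\in V$,
$$
\mathcal Lu=-u''-bu' .
$$
In particular, $\mathcal Lf=\cos x+b\sin x\notin V$. Differentiating the heat flow at time zero shows that $e^{-t_0\mathcal L}f\notin V$ for some $t_0>0$. Let $2\delta_0$ be its distance from $V$. Then $\Psi(\mathcal L,f)$ is at distance at least $\delta_0$ from $V$.

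*A perturbation of order one.* Define
$$
\mathbf A_*u=b\,\partial_x(Eu)-\partial_xE(bu),\qquad\mathcal L_*=\mathcal L+\mathbf A_* .
$$
The operator $\mathbf A_*$ is bounded from $H^1$ to $L^2$. Its two terms are adjoint to each other, because the $x$-marginal of $\mu$ is uniform. Thus $\mathbf A_*$ is a perturbation of order one.

For smooth $u\in V$ we have $\mathcal L_*u=-u''$. So $V$ has an orthonormal basis of eigenfunctions of $\mathcal L_*$, and every filter $h(\mathcal L_*)$ preserves $V$. Activations and biases also preserve $V$. Therefore $\Psi(\mathcal L_*,f)\in V$, and
$$
\|\Psi(\mathcal L_*,f)-\Psi(\mathcal L,f)\|\ge\delta_0 . \tag{12}
$$
This gives $\operatorname{Stab}_1(\Psi)\ge\delta_0/\|\mathbf A_*\|_1$.

*Truncating the perturbation.* Choose $C_*>0$ such that
$$
|\langle\mathbf A_*u,u\rangle|\le\tfrac12\langle\mathcal Lu,u\rangle+C_*\|u\|^2\qquad(u\in H^2). \tag{13}
$$
Let $Q$ be the spectral projection of $\mathcal L_*$ onto $(-\infty,2\Lambda+C_*]$, and let $Q^\perp=I-Q$. By (13), the $H^1$ norm is equivalent to $\|(\mathcal L_*+C_*+1)^{1/2}u\|$. Hence $\|Q\|_{L^2\to H^1}\le C\sqrt\Lambda$ and $\|Q^\perp\|_{H^1\to H^1}\le C$. The symmetric operator
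$$
\mathbf A=\mathbf A_*-Q^\perp\mathbf A_*Q^\perp=\mathbf A_*Q+Q\mathbf A_*Q^\perp
$$
therefore satisfies $\|\mathbf A\|_1\le C$ and $\|\mathbf A\|_0\le2\|\mathbf A_*Q\|\le C\sqrt\Lambda$. Split a signal at frequency $\Lambda$ of $\mathcal L$, and apply the first bound to the low part and the second to the high part. This gives
$$
\|\mathbf A\|_\theta\le C\Lambda^{(1-\theta)/2}. \tag{14}
$$

The operator $\mathcal L+\mathbf A=\mathcal L_*-Q^\perp\mathbf A_*Q^\perp$ commutes with $Q$ and equals $\mathcal L_*$ on the range of $Q$. For $u\in H^2$ in the range of $Q^\perp$, (13) gives
$$
\langle(\mathcal L+\mathbf A)u,u\rangle=\langle\mathcal Lu,u\rangle\ge\tfrac23\big(\langle\mathcal L_*u,u\rangle-C_*\|u\|^2\big)\ge\Lambda\|u\|^2 .
$$
So on the range of $Q^\perp$ both operators have spectrum in $[\Lambda,\infty)$. It follows that $h(\mathcal L+\mathbf A)=h(\mathcal L_*)$ for every $h$ that is constant on $[\Lambda,\infty)$. Thus $\Psi(\mathcal L+\mathbf A,f)=\Psi(\mathcal L_*,f)$, and (12) and (14) finish the proof. ∎

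### G. Proof of Theorem 4

On $\lambda_0,\dots,\lambda_m$ the response $h$ agrees with a polynomial in $e^{-\lambda}$. It therefore suffices to treat $e^{-t\mathcal L}$ for an integer $t\ge1$. Let $B\ge1$ bound $\|f\|_\infty$ for the signals in item 1. Put
$$
n=\lceil2C_0t/\rho^2\rceil,\qquad s=t/n,\qquad N=\lfloor c/\rho\rfloor,\qquad K=G=I-s\mathbf L_\rho,\qquad G'=G-s\mathbf A,
$$
with $c>0$ chosen below. The matrix $K$ is symmetric and stochastic, and $0\le K\le I$. Only these properties and (9), now trivial, were used for (8), Lemma 1 and (10). Those statements hold on the graph, with sums in place of integrals.

Let $\Psi=T^n\circ\operatorname{clip}_B$. For $u\in\mathcal B$,
$$
\|T'u-Tu\|\le2s\|\mathbf A\|\sum_k\gamma_k\|\tilde m_k(u)\|\le Cs\,\frac{\log N}{N}\,\|\mathbf A\| .
$$
Summing these errors with (10), as in Appendix D, proves item 2.

For item 1, let $v_j$ be the samples of $e^{-js\mathcal L}f$. Assumption 3 gives $\|v_{j+1}-Kv_j\|=o(s)$ uniformly in $j$ and $f$. On every edge, $|Dv_j|\le b:=C_2\rho$, with $C_2$ independent of $c$. Take $c$ small enough that $2b\le1/N$.

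For a graph signal $u$, put $\xi=\psi(Du)-Dv_j$. Then $Su-Kv_j=u-v_j+\operatorname{av}\xi$ and $D(u-v_j)=\xi+r(Du)$. By (8) and duality, $\|\operatorname{av}\xi\|^2\le\frac12\int\xi^2d\nu$. Hence
$$
\|Su-Kv_j\|^2\le\|u-v_j\|^2-\int\Big(\tfrac12\xi^2+\xi\,r(Du)\Big)d\nu .
$$
Where $|Du|\ge2b$, Lemma 1(d) gives $|\psi(Du)|\ge b$, so $\xi\,r(Du)\ge0$. Elsewhere the integrand is at least $-\frac12r(Du)^2\ge-N^4b^6$. Thus
$$
\|Su-Kv_j\|^2\le\|u-v_j\|^2+N^4b^6 .
$$
Induction gives $\|S^jv_0-v_j\|\le\sqrt j\,N^2b^3+j\cdot o(s)$. With (10), we conclude that
$$
\|T^nv_0-v_n\|\le Cc^2+o(1),
$$
where $C$ does not depend on $c$. Choose $c$, and then $\rho$, small enough that this is at most $\delta$. ∎
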